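# Nash Equilibria That No Componentwise Smoothing of Shared Complementarity Constraints Can Reach

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider equilibrium problems with equilibrium constraints (EPECs) in which the leaders have compact convex strategy sets and share a P-matrix linear complementarity system. Hu and Fukushima smooth this system and prove convergence of stationary Nash equilibria under a Jacobian consistency assumption. We show that no choice of smoothing functions makes such an assumption unnecessary. We construct a two-leader game whose reduced costs are strongly convex in the leaders' own variables and whose unique Nash equilibrium is the center of a cube. For every componentwise smoothing, even one designed for this game, all stationary equilibria lie on the boundary of the cube. We then determine the dimensions in which smoothing can miss every equilibrium. A game with convex reduced costs in which no Nash equilibrium is a limit of componentwise smoothed stationary equilibria exists if and only if the leaders can be divided into two groups that each control at least two variables.

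**keywords:** Equilibrium problem with equilibrium constraints, P-matrix linear complementarity problem, smoothing approximation, stationary Nash equilibrium, Jacobian consistency.

## 1 Introduction

In a multi-leader-follower game, several leaders compete while anticipating the response of the same followers. Describing this response by a complementarity system gives an equilibrium problem with equilibrium constraints (EPEC). If the system is linear with a P-matrix, the response is a piecewise affine function of the leaders' strategies. Substituting it into their costs yields a Nash game with nonsmooth *reduced costs*.

Smoothing methods replace each complementarity condition by a smooth curve. For one leader they were studied by Facchinei, Jiang and Qi [5] and by Chen and Fukushima [4]. Hu and Fukushima [8] treat several leaders with the smoothed Fischer–Burmeister (FB) function. They show that limits of global Nash equilibria of the smoothed games are global Nash equilibria. For stationary equilibria, which exist whenever the strategy sets are compact and convex, they assume in addition that limits of the smoothed partial Jacobians are generalized partial Jacobians of the response [8, (9)]. Herty, Steffensen and Thünen [6] prove convergence for a class of quadratic games whose follower has a diagonal Hessian. Hori, Tsuyuguchi and Fukuda [7] extend the method to nonlinear followers.

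One may hope that a better smoothing function would make the consistency assumption unnecessary, at least when each reduced cost is convex in the leader's own variable. We test a very weak form of this hope. Each constraint may have its own smoothing function, chosen with full knowledge of the game. We ask only that *some* sequence of smoothed stationary equilibria converge to *some* Nash equilibrium, which we then call *reachable*. Our results are as follows.

- There is a game with two leaders, two variables per leader, five complementarity conditions and strongly convex reduced costs, whose unique Nash equilibrium is not reachable (Theorem 4.2). With eight conditions, the matrix can be symmetric and arbitrarily close to the identity (Theorem 4.3).
- A game with convex reduced costs has a reachable Nash equilibrium if it has one leader, two leaders of whom one has a scalar strategy, or three leaders with scalar strategies. For every other list of strategy dimensions there is a counterexample (Theorem 5.4).

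The positive part is an existence theorem, not an algorithm, because its smoothing depends on the game. For the FB function itself it fails already with two scalar leaders (Example 6.1). The counterexamples are degenerate, and necessarily so: the matrix through which the leaders enter the complementarity system cannot have full row rank (Proposition 3.5).

Our examples use redundant representations of the zero function. This device is known to create spurious derivatives in automatic differentiation; see Kakade and Lee [9] and Bolte and Pauwels [1]. With one leader, however, smoothing cannot lose all true solutions, since smoothed global minimizers accumulate at true ones. Two other known difficulties are the nonexistence of equilibria [11] and the failure of partial Clarke subdifferentials to have closed graphs [10]. Neither occurs under our assumptions. The obstruction here is that all leaders must use the same slope for each smoothed constraint.

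Section 2 fixes the setting, and Section 3 characterizes reachable points. Section 4 constructs the counterexamples, and Section 5 proves the matching existence results. Section 6 treats the FB function, and Section 7 concludes.

Notations: We write $t_+=\max(t,0)$, componentwise for vectors. The Euclidean projection onto a closed convex set $C$ is $\Pi_C$, and its normal cone is $N_C$. Gradients are column vectors, and Jacobians are not transposed. The set of matrices $D=\operatorname{diag}(d_1,\dots,d_m)$ with all $d_i\in[0,1]$ is $\mathcal D$. A *continuum* is a nonempty compact connected set.

## 2 Preliminaries

### 2.1 Convex EPECs with Shared Constraints

Leader $\nu=1,\dots,N$ chooses $x^\nu$ in a nonempty compact convex set $X^\nu\subset R^{n_\nu}$, where $n_\nu\ge1$. Put $n=\sum_\nu n_\nu$ and $X=\prod_\nu X^\nu$. The cost $\theta_\nu(x,y)$ is continuously differentiable on $R^{n+m}$, and $y$ solves

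$$0\le y\ \perp\ w=My+Kx+q\ge0. \tag{1}$$

Here $M\in R^{m\times m}$ is a P-matrix, meaning that all its principal minors are positive, and $K=(K_1,\dots,K_N)\in R^{m\times n}$. System (1) has a unique solution $y(x)$. The reduced costs are $\Theta_\nu(x)=\theta_\nu(x,y(x))$. A point $x\in X$ is a (global) *Nash equilibrium* if each $x^\nu$ minimizes $\Theta_\nu(\cdot,x^{-\nu})$ on $X^\nu$.

**Definition 2.1.** The EPEC is *convex* (*strongly convex*) if $\Theta_\nu(\cdot,x^{-\nu})$ is convex (strongly convex) on $R^{n_\nu}$ for all $\nu$ and all $x^{-\nu}\in R^{n-n_\nu}$.

In a convex EPEC, the subdifferential $\partial_\nu\Theta_\nu(x)$ with respect to $x^\nu$ is nonempty and convex. As a function of $x$, it is locally bounded and has a closed graph. The B-stationary and C-stationary equilibria of [8] then coincide with the Nash equilibria.

### 2.2 Connected Sets of Fixed Points

Besides the theorems of Brouwer and Kakutani, we use Browder's theorem.

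**Proposition 2.2.** [2] *Let $C\subset R^l$ be nonempty, compact and convex, and let $f:[0,1]\times C\to C$ be continuous. Then $\{(t,c):f(t,c)=c\}$ contains a continuum that projects onto $[0,1]$.*

We also use two standard facts.

- **(T1)** A sequence of continua in a compact metric space has a subsequence that converges to a continuum in the Hausdorff metric.
- **(T2)** If a continuous map $\pi$ from a compact set $S$ into a Euclidean space has connected fibers, then the preimage of every continuum in $\pi(S)$ is connected.

### 2.3 P-Matrix Linear Complementarity Problem

For $D\in\mathcal D$, put $B(D)=I+(M-I)D$. Its determinant is affine in each $d_i$. At a vertex of $\mathcal D$ it equals $1$ or a principal minor of $M$. Hence it is positive on $\mathcal D$, and

$$J(D)=-DB(D)^{-1}$$

is continuous on $\mathcal D$. For scalar functions $p_1,\dots,p_m$, write $p(u)=(p_i(u_i))_i$ and $p'(u)=\operatorname{diag}(p_i'(u_i))$.

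**Lemma 2.3.** *Let each $p_i$ be nondecreasing and 1-Lipschitz. For every $c\in R^m$, the equation*

$$u+(M-I)p(u)+c=0 \tag{2}$$

*has a unique solution $U_p(c)$. Put $Y_p=p\circ U_p$, and omit the subscript when $p(u)=u_+$. Then, with a constant $\gamma$ depending only on $M$:*

*(a) $U_p$ is $\gamma$-Lipschitz, and $\|U_p(c)-U(c)\|\le\gamma\|p(U(c))-U(c)_+\|$.*

*(b) If $Y_p(c')-Y_p(c)=D(U_p(c')-U_p(c))$ with $D\in\mathcal D$, then $Y_p(c')-Y_p(c)=J(D)(c'-c)$.*

*(c) If $p$ is $C^1$, then $Y_p$ is $C^1$ with Jacobian $J(p'(U_p(c)))$.*

*Proof.* Let $\Phi(u)=u+(M-I)p(u)$. For any $u,u'$ there is $D\in\mathcal D$ with $p(u')-p(u)=D(u'-u)$. Every such $D$ satisfies

$$\Phi(u')-\Phi(u)=B(D)(u'-u).$$

Thus $\Phi$ is bi-Lipschitz, with constants depending only on $M$. Its range is closed, and is open by invariance of domain, so $\Phi$ is bijective. This gives (b) and the first part of (a). The second part of (a) follows from

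$$\Phi(U(c))-\Phi(U_p(c))=(M-I)\big(p(U(c))-U(c)_+\big).$$

The inverse function theorem gives (c). □

With $u=y-w$, system (1) becomes (2) for $p(u)=u_+$ and $c=Kx+q$. We write $u(x)=U(Kx+q)$, so that $y(x)=u(x)_+$, and define $u_p(x)$ and $y_p(x)$ likewise.

The sets on which the sign vector of $u(x)$ is constant are called *cells*. Since $u_+$ is linear on each orthant, the cells are finitely many relatively open convex polyhedra, and $u$ and $y$ are affine on each.

## 3 Smoothing of Shared P-Matrix Complementarity Constraints

**Definition 3.1.** A (componentwise) *smoothing* is a tuple $p=(p_1,\dots,p_m)$ of $C^1$ functions on $R$ with $0\le p_i'\le1$. A *smoothing sequence* is a sequence of smoothings $p^k$ such that, for each $i$,

- $p_i^k(t)\to t_+$ uniformly on bounded sets;
- $(p_i^k)'(t)\to\mathbf 1_{t>0}$ uniformly on compact subsets of $R\setminus\{0\}$.

A smoothing replaces the $i$th complementarity condition by the curve $(y_i,w_i)=(p_i(t),p_i(t)-t)$. The FB smoothing of [8], whose curve is the positive branch of $y_iw_i=\mu^2$, corresponds to

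$$p_i(t)=\tfrac12\big(t+\sqrt{t^2+4\mu^2}\big),\qquad 0\le p_i(t)-t_+\le\mu. \tag{3}$$

The Chen–Mangasarian functions [3] are also included. Convolving the whole map $y(\cdot)$ with a kernel is not a componentwise smoothing.

The *smoothed game* has costs $\theta_\nu(x,y_p(x))$. A point $x\in X$ is a *stationary equilibrium* of this game if $-\nabla_{x^\nu}[\theta_\nu(x,y_p(x))]\in N_{X^\nu}(x^\nu)$ for all $\nu$. Such a point exists by Brouwer's theorem.

**Definition 3.2.** A point $x\in X$ is *reachable* if $x^k\to x$ for some smoothing sequence $\{p^k\}$ and some stationary equilibria $x^k$ of the corresponding smoothed games.

Define

$$\mathcal D(x)=\{D\in\mathcal D:\ d_i=1\text{ if }u_i(x)>0,\quad d_i=0\text{ if }u_i(x)<0\},$$

$$G_\nu(x,D)=\nabla_{x^\nu}\theta_\nu(x,y(x))+K_\nu^TJ(D)^T\nabla_y\theta_\nu(x,y(x)),$$

and $G=(G_1,\dots,G_N)$. The map $\mathcal D(\cdot)$ has a closed graph, and $G$ is continuous.

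**Proposition 3.3.** *A point $x\in X$ is reachable if and only if*

$$-G(x,D)\in N_X(x)\quad\text{for some }D\in\mathcal D(x). \tag{4}$$

*In particular, the set of reachable points is compact.*

*Proof.* Let $x^k\to x$ be as in Definition 3.2. Lemma 2.3(a) gives $u_{p^k}(x^k)\to u(x)$ and $y_{p^k}(x^k)\to y(x)$. Hence every cluster point of $(p^k)'(u_{p^k}(x^k))$ lies in $\mathcal D(x)$. By Lemma 2.3(c), passing to the limit in the stationarity conditions yields (4).

Conversely, given (4), define

$$p_i^k(t)=u_i(x)_++\int_{u_i(x)}^t\Pi_{[0,1]}(d_i+k\tau)\,d\tau .$$

This is a smoothing sequence with $p^k(u(x))=y(x)$ and $(p^k)'(u(x))=D$. Therefore $u_{p^k}(x)=u(x)$, and $x$ is a stationary equilibrium for every $k$. □

If each leader could choose a separate $D$, condition (4) would be C-stationarity of each leader's problem in the sense of Scheel and Scholtes [13]. Requiring a common $D$ resembles Rosen's normalization of multipliers [12].

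In general $G_\nu(x,D)$ need not be a subgradient of $\Theta_\nu$. For a leader with a scalar strategy, secant slopes do produce subgradients.

**Lemma 3.4.** *Let the EPEC be convex, let $n_\nu=1$, and let $e_\nu\in R^n$ be the unit vector of leader $\nu$'s variable. Let $x^k\to x$, $\varepsilon_k\downarrow0$, and $D^k\to D$ in $\mathcal D$. Let each $p^k$ be a smoothing or the plus function, with $\sup_{i,t}|p_i^k(t)-t_+|=o(\varepsilon_k)$. If*

$$y_{p^k}(x^k+\varepsilon_ke_\nu)-y_{p^k}(x^k)=D^k\big(u_{p^k}(x^k+\varepsilon_ke_\nu)-u_{p^k}(x^k)\big)$$

*for all $k$, then $G_\nu(x,D)\in\partial_\nu\Theta_\nu(x)$.*

*Proof.* By Lemma 2.3(a) and (b),

$$\big(y(x^k+\varepsilon_ke_\nu)-y(x^k)\big)/\varepsilon_k\to J(D)K_\nu .$$

Since $\theta_\nu$ is $C^1$, the corresponding difference quotient of $\Theta_\nu$ tends to $G_\nu(x,D)$. By the mean value theorem for convex functions, this quotient belongs to $\partial_\nu\Theta_\nu$ at a point of $[x^k,x^k+\varepsilon_ke_\nu]$. The graph of $\partial_\nu\Theta_\nu$ is closed, so the claim follows. □

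The next proposition shows that counterexamples require a degenerate constraint system.

**Proposition 3.5.** *If the EPEC is convex and $K$ has full row rank, then every reachable point is a Nash equilibrium.*

*Proof.* The map $u(\cdot)$ is open. So for each vertex $D$ of $\mathcal D(x)$ there are points $x'$ arbitrarily near $x$ with $\mathcal D(x')=\{D\}$. At these points $G_\nu(x',D)=\nabla_{x^\nu}\Theta_\nu(x')$. Hence $G_\nu(x,D)\in\partial_\nu\Theta_\nu(x)$ for every vertex $D$.

Next, $J(D)=-(I+D(M-I))^{-1}D$. By Cramer's rule, both $\det B(D)$ and $J(D)\det B(D)$ are affine in each $d_i$. Thus, for any $D\in\mathcal D(x)$, the matrix $J(D)$ is a convex combination of the values of $J$ at the vertices of $\mathcal D(x)$. So $G_\nu(x,D)\in\partial_\nu\Theta_\nu(x)$, and (4) implies that every leader is optimal. □

## 4 Nonconvergence of Approximate Nash Equilibria

Let leader 1 choose $(s_1,t_1)\in[-1,1]^2$ and leader 2 choose $(s_2,t_2)\in[-1,1]^2$. Put $z_1=s_1-t_2$ and $z_2=s_2-t_1$. Consider (1) with

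$$
\begin{aligned}
&w_1=y_1-z_1,\qquad w_2=y_2-z_2,\qquad w_3=y_3-y_1+y_2,\\
&w_4=y_4-z_1+y_2,\qquad w_5=y_5-z_2+y_1 .
\end{aligned}\tag{5}
$$

The matrix $M$ is lower triangular with unit diagonal, so it is a P-matrix. The solution is

$$y_1=(z_1)_+,\quad y_2=(z_2)_+,\quad y_3=(y_1-y_2)_+,\quad y_4=(z_1-y_2)_+,\quad y_5=(z_2-y_1)_+ .$$

Since $(a-b)_+=(a_+-b)_+$ for $b\ge0$, we have $y_4=y_3$ and $y_5=(y_2-y_1)_+$. Therefore the linear forms

$$\psi_1=y_4-y_3,\qquad \psi_2=y_5-y_3+y_1-y_2$$

vanish at $y(x)$ for all $x$. Define the costs

$$
\begin{aligned}
\theta_1&=\tfrac12(s_1^2+t_1^2)+1000(2y_1-z_1)+10(2\psi_1+\psi_2),\\
\theta_2&=\tfrac12(s_2^2+t_2^2)+1000(2y_2-z_2)+10(\psi_1+2\psi_2).
\end{aligned}\tag{6}
$$

The reduced costs are

$$\Theta_1=\tfrac12(s_1^2+t_1^2)+1000|s_1-t_2|,\qquad \Theta_2=\tfrac12(s_2^2+t_2^2)+1000|s_2-t_1|. \tag{7}$$

The best responses are $(s_1,t_1)=(t_2,0)$ and $(s_2,t_2)=(t_1,0)$. Hence the origin is the unique Nash equilibrium.

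The mechanism is as follows. Stationarity in $s_1$ and $s_2$ forces the first two slopes to be close to $1/2$. No choice of the other three slopes then allows stationarity in both $t_1$ and $t_2$.

**Lemma 4.1.** *For the game (5)–(6), $\|G(x,D)\|_\infty>1$ for all $x\in[-1,1]^4$ and all $D\in\mathcal D$.*

*Proof.* The vector $\dot y=J(D)K\dot x$ solves $\dot y=D(\dot y-\dot w)$, where $\dot w=M\dot y+K\dot x$. Explicitly,

$$
\begin{aligned}
&\dot y_1=d_1\dot z_1,\qquad \dot y_2=d_2\dot z_2,\qquad \dot y_3=d_3(\dot y_1-\dot y_2),\\
&\dot y_4=d_4(\dot z_1-\dot y_2),\qquad \dot y_5=d_5(\dot z_2-\dot y_1).
\end{aligned}
$$

Thus $\psi_i(\dot y)=\psi_{i1}\dot z_1+\psi_{i2}\dot z_2$, where

$$
\begin{aligned}
\psi_{11}&=d_4-d_1d_3,&\psi_{12}&=d_2(d_3-d_4),\\
\psi_{21}&=d_1(1-d_3-d_5),&\psi_{22}&=d_5-d_2(1-d_3).
\end{aligned}
$$

All four numbers lie in $[-1,1]$. The components of $G$ are

$$
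\begin{aligned}
G_{s_1}&=s_1+1000(2d_1-1)+10(2\psi_{11}+\psi_{21}),& G_{t_1}&=t_1-10(2\psi_{12}+\psi_{22}),\\
G_{s_2}&=s_2+1000(2d_2-1)+10(\psi_{12}+2\psi_{22}),& G_{t_2}&=t_2-10(\psi_{11}+2\psi_{21}).
\end{aligned}
$$

Suppose $\|G\|_\infty\le1$. The formulas for $G_{s_1}$ and $G_{s_2}$ give $|d_j-\frac12|\le 32/2000=0.016$ for $j=1,2$. Expanding $Q=\psi_{11}+2\psi_{12}+2\psi_{21}+\psi_{22}$ yields

$$Q=\tfrac12+(d_1-\tfrac12)(2-3d_3-2d_5)+(d_2-\tfrac12)(3d_3-2d_4-1).$$

Hence $Q\ge\frac12-6\cdot0.016>0.4$. It follows that $G_{t_1}+G_{t_2}=t_1+t_2-10Q<-2$, a contradiction. □

Call $(n_1,\dots,n_N)$ *splittable* if the leaders can be partitioned into two groups that each control at least two variables in total.

**Theorem 4.2.** *For every splittable $(n_1,\dots,n_N)$, there is a strongly convex EPEC with $X=[-1,1]^n$, $m=5$, and costs quadratic in $x$ and linear in $y$, such that:*

*(a) the origin is the unique Nash equilibrium;*

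*(b) for every smoothing, every stationary equilibrium of the smoothed game satisfies $\|x\|_\infty=1$;*

*(c) for every smoothing sequence, the smoothed games have no global Nash equilibrium for all large $k$.*

*Proof.* For $j=1,2$, name two of the variables of group $j$ as $s_j$ and $t_j$, and impose (5). Give each leader in group $j$ the cost $\theta_j$ of (6), plus half the sum of the squares of the $n-4$ unnamed variables. By (7), this leader's reduced cost is separable and strongly convex in the variables of group $j$. At a Nash equilibrium, therefore, $t_1=t_2=0$, $s_1=t_2$, $s_2=t_1$, and the unnamed variables vanish. These conditions are also sufficient, which proves (a).

The gradients of the costs do not depend on $y$. By Lemma 2.3(c), leader $\nu$'s gradient in the smoothed game is therefore exactly $G_\nu(x,D)$ with $D=p'(u_p(x))\in\mathcal D$. The four named components of $G$ are those of Lemma 4.1. So $G(x,D)\neq0$, and no interior point is stationary. This proves (b).

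The smoothed costs converge uniformly on $X$ to the reduced costs. Hence a cluster point of smoothed global equilibria would be a Nash equilibrium. It would lie on the boundary by (b), contradicting (a). □

These games have bounded strategy sets, satisfy the Mangasarian–Fromovitz constraint qualification, and have regular reduced costs. Apart from Jacobian consistency, they satisfy all assumptions of Theorems 5.1 and 5.4 of [8]. The conclusions of both theorems fail at every cluster point, for every smoothing sequence. By (c), Theorem 4.5 of [8] is vacuous for these games.

The same happens when a single follower solves a well-conditioned convex quadratic program.

**Theorem 4.3.** *Theorem 4.2 also holds with $m=8$ and with $M$ symmetric positive definite and arbitrarily close to the identity.*

*Proof.* Split $y$ into $y^{a}\in R^2$ and $y^{b}\in R^3$. System (5) reads $w^{a}=y^{a}-z$, $w^{b}=y^{b}-v$, where

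$$v=Ay^{a}+(0,z_1,z_2)^T,\qquad A=\begin{pmatrix}1&-1\\0&-1\\-1&0\end{pmatrix}.$$

Add a variable $y^{c}\in R^3$, keep the costs, and consider

$$w^{a}=y^{a}-z-\varepsilon^2A^T(y^{b}-y^{c}-v),\qquad w^{b}=y^{b}-v,\qquad w^{c}=y^{c}+v .$$

Denote the matrices of this system by $M_\varepsilon$ and $K_\varepsilon$. The matrix $M_0$ is triangular with unit diagonal, so $M_\varepsilon$ is a P-matrix for small $\varepsilon$. The solution is $(z_+,v_+,(-v)_+)$, because $y^{b}-y^{c}=v$ there. Thus the reduced costs are unchanged.

At $\varepsilon=0$, the three new constraints do not affect $G$. The map $G$ is continuous in $(\varepsilon,x,D)$. By compactness, it has no zero on $X\times\mathcal D$ for small $\varepsilon>0$.

Finally, replace $(y,w)$ by $(Sy,Sw)$, where $S=\operatorname{diag}(I_2,\varepsilon I_6)$, and express the costs in the new variables. This leaves the reduced costs unchanged. It also leaves $G$ unchanged, since $S$ commutes with every $D$. The new matrix is

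$$SM_\varepsilon S^{-1}=\begin{pmatrix}I+\varepsilon^2A^TA&-\varepsilon A^T&\varepsilon A^T\\-\varepsilon A&I&0\\ \varepsilon A&0&I\end{pmatrix}.$$

It is symmetric and tends to $I$. The proof of Theorem 4.2 now applies. □

## 5 Existence of Reachable Nash Equilibria

Up to order, the lists that are not splittable are $(l)$, $(1,l)$ and $(1,1,1)$, with $l\ge1$. We show that in these cases a convex EPEC has a reachable Nash equilibrium, for every $m$ and with no rank condition on $K$.

### 5.1 Two Leaders, One with a Scalar Strategy

Let $N=2$ and $n_1=1$. Write $x=(s,\xi)$, $X^1=[\underline s,\overline s]$ and $X^2=\Xi$. Assume for now that the EPEC is convex and that $\Theta_2(s,\cdot)$ is strictly convex. Its minimizer $b(s)$ over $\Xi$ is then continuous in $s$. Put $I(s)=\partial_1\Theta_1(s,b(s))$.

The main step is to follow the curve $b(\cdot)$ with a connected family of slopes. Continuation of smoothed stationary points does not suffice, since those points may leave the curve. We use a gradient method in which the right-hand side of (1) is also allowed to move. The statement was suggested by an analogy with Tamarkin's separation theorem [14], but the proof does not use that theorem.

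**Lemma 5.1.** *Let $s_0\le s_1$ be in $X^1$. The set*

$$\Gamma=\{(s,D):\ s\in[s_0,s_1],\ D\in\mathcal D(s,b(s)),\ -G_2(s,b(s),D)\in N_\Xi(b(s))\}$$

*has a connected subset containing points $(s_0,D_0)$ and $(s_1,D_1)$ such that $G_1(s_j,b(s_j),D_j)\in I(s_j)$ for $j=0,1$.*

*Proof.* **Step 1: the limiting set.** Let $S$ be the compact set of all $(s,\xi,D)$ with

$$s\in[s_0,s_1],\quad \xi\in\Xi,\quad D\in\mathcal D(s,\xi),\quad -G_2(s,\xi,D)\in N_\Xi(\xi).$$

On $S$ define $\pi(s,\xi,D)=(s,\xi,\lambda)$, where $\lambda=J(D)^T\nabla_y\theta_2(x,y(x))$. This equation for $\lambda$ is equivalent to $B(D)^T\lambda+D\nabla_y\theta_2=0$, which is affine in $D$. Moreover, $G_2=\nabla_\xi\theta_2+K_2^T\lambda$ depends only on $(x,\lambda)$. Hence the fibers of $\pi$ are convex.

For fixed $s$, only finitely many $\xi$ occur in $S$. Indeed, suppose that $(s,\xi,D)$ and $(s,\xi',D')$ are in $S$, that $\xi\ne\xi'$, and that $(s,\xi)$ and $(s,\xi')$ lie in the same cell. Then $y$ is affine between these points, with increment $J(D)K_2(\xi'-\xi)$ by Lemma 2.3(b). So the derivative of $\Theta_2(s,\cdot)$ at $\xi$ in the direction $\xi'-\xi$ is $G_2(s,\xi,D)^T(\xi'-\xi)\ge0$. Strict convexity gives $\Theta_2(s,\xi')>\Theta_2(s,\xi)$. Exchanging the two points gives a contradiction.

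**Step 2: a gradient method.** For an integer $k\ge1$, let $p=p^k$ be the smoothing (3) with $\mu=k^{-2}$. For $\zeta=(\xi,\delta)\in\Xi\times R^m$, put

$$F(s,\zeta)=\theta_2\big(x,Y_p(Kx+q+\delta)\big).$$

For $D\in\mathcal D$, define $g(s,\zeta,D)=(g_\xi,g_\delta)$ by

$$g_\delta=J(D)^T\nabla_y\theta_2,\qquad g_\xi=\nabla_\xi\theta_2+K_2^Tg_\delta,$$

with the gradients evaluated at $(x,Y_p(Kx+q+\delta))$. Then $\nabla_\zeta F=g$ when $D=p'(U_p(Kx+q+\delta))$.

Choose $C>0$, independent of $k$, such that $\|g\|\le C$ whenever $x\in X$, $\|\delta\|\le1$ and $D\in\mathcal D$. Put $T=1/(2C)$ and $\mathbb B=\{\lambda\in R^m:\|\lambda\|\le C\}$. Choose a step size $h=h_k$ with $T/h$ an integer. Take it so small that, on $X\times\{\|\delta\|\le1\}$, the gradient $\nabla_\zeta F$ varies by at most $1/(2Ck)$ over distances up to $2Ch$.

Given $s$ and $(\xi,\lambda)\in\Xi\times\mathbb B$, let $L(\zeta)=F(s,\zeta)-\lambda^T\delta$ and define

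$$\zeta_0=(\xi,0),\qquad \zeta_{j+1}=\Pi_{\Xi\times R^m}\big(\zeta_j-h\nabla L(\zeta_j)\big),\qquad v_j=(\zeta_{j+1}-\zeta_j)/h .$$

Let $\zeta(t)=(\xi(t),\delta(t))$, $0\le t\le T$, be the piecewise linear path with $\zeta(jh)=\zeta_j$. By induction, $\|v_j\|\le2C$ and $\|\delta(t)\|\le1$. The projection gives

$$-\nabla L(\zeta_j)-v_j\in N_{\Xi\times R^m}(\zeta_{j+1}), \tag{8}$$

and hence $\nabla L(\zeta_j)^Tv_j\le-\|v_j\|^2$. By the choice of $h$,

$$\int_0^t\|\dot\zeta\|^2\le L(\zeta_0)-L(\zeta(t))+t/k. \tag{9}$$

Also, $\lambda-\delta(t)/t$ is a weighted average of the vectors $\nabla_\delta F(s,\zeta_j)$, so it belongs to $\mathbb B$.

**Step 3: a homotopy.** We define two continuous families of maps from $\Xi\times\mathbb B$ into itself. For $\tau\in[0,1/k]$, consider the secant slopes

$$D_\tau=\int_0^1p'\big((1-\sigma)u_p(s,\xi)+\sigma u_p(s+\tau,\xi)\big)\,d\sigma ,$$

and put

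$$\mathcal A_{s,\tau}(\xi,\lambda)=\big(\Pi_\Xi(\xi-hg_\xi),\ g_\delta\big),\qquad g=g(s,(\xi,0),D_\tau).$$

For $t\in[h,T]$ and $\rho\in[0,1]$, put

$$\mathcal B_{s,t,\rho}(\xi,\lambda)=\big((1-\rho)\xi(t)+\rho\,b(s),\ \lambda-\delta(t)/t\big).$$

Observe that $\mathcal A_{s,0}=\mathcal B_{s,h,0}$. Changing one parameter at a time gives the homotopy

$$
\begin{aligned}
\mathcal A_{s_0,1/k}&\to\mathcal A_{s_0,0}\to\mathcal B_{s_0,T,0}\to\mathcal B_{s_0,T,1}\\
&\to\mathcal B_{s_1,T,1}\to\mathcal B_{s_1,T,0}\to\mathcal A_{s_1,0}\to\mathcal A_{s_1,1/k}.
\end{aligned}
$$

Proposition 2.2 provides a continuum of fixed points along the whole homotopy. Let $\mathcal C_k$ be its image in the variables $(s,\xi,\lambda)$. By (T1), we may assume that $\mathcal C_k$ converges to a continuum $\mathcal C$.

**Step 4: $\mathcal C\subset\pi(S)$.** Consider a convergent sequence of points of the sets $\mathcal C_k$. After passing to a subsequence, all of them come from maps of the same family.

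At a fixed point of $\mathcal A_{s,\tau}$ we have $\lambda=g_\delta$ and $-g_\xi\in N_\Xi(\xi)$. Since $\tau\le1/k$, the cluster points of $D_\tau$ belong to $\mathcal D(x)$ at the limit point $x$. So the limit lies in $\pi(S)$.

At a fixed point of $\mathcal B_{s,t,\rho}$ we have $\delta(t)=0$ and $\xi=(1-\rho)\xi(t)+\rho b(s)$. If $\rho=0$, then $\zeta(t)=\zeta_0$. If $\rho>0$, then $t=T$, and convexity together with the optimality of $b(s)$ gives $\Theta_2(s,\xi)\le\Theta_2(s,\xi(T))$. In both cases (9) yields

$$\frac1t\int_0^t\|\dot\zeta\|^2\le\eta_k:=\frac1k+\frac2T\max_{x\in X}\big|\theta_2(x,y_p(x))-\Theta_2(x)\big|,$$

and $\eta_k\to0$. Thus some $j$ with $jh<t$ satisfies $\|v_j\|\le\sqrt{\eta_k}$. By the Cauchy–Schwarz inequality, $\zeta_j$ and $\zeta_{j+1}$ lie within $2T\sqrt{\eta_k}$ of $(\xi,0)$.

Let $D$ be a cluster point of the slope matrices that define $\nabla_\zeta F(s,\zeta_j)$. At the limit $(x,\lambda)$ we have $D\in\mathcal D(x)$, and (8) becomes

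$$\lambda=J(D)^T\nabla_y\theta_2(x,y(x)),\qquad -G_2(x,D)\in N_\Xi(\xi).$$

So the limit again lies in $\pi(S)$.

**Step 5: conclusion.** Every point of $\mathcal C_k$ satisfies $s\in\{s_0,s_1\}$ or $\xi=b(s)$, and at least one point satisfies $\xi=b(s)$. The same holds for $\mathcal C$. By Steps 1 and 4, the continuous function $\|\xi-b(s)\|$ takes finitely many values on $\mathcal C$, including zero. Since $\mathcal C$ is connected, this function vanishes identically.

By (T2), $\pi^{-1}(\mathcal C)$ is connected. Dropping the coordinate $\xi=b(s)$ maps it onto a connected subset of $\Gamma$.

Finally, for $j=0,1$, the set $\mathcal C_k$ contains a point coming from a fixed point of $\mathcal A_{s_j,1/k}$. Let $D_j$ be a cluster point of the associated matrices $D_{1/k}$. By Step 4, $(s_j,b(s_j),D_j)\in\pi^{-1}(\mathcal C)$. Lemma 3.4 applies with $\varepsilon_k=1/k$, because $\mu=k^{-2}$. It gives $G_1(s_j,b(s_j),D_j)\in I(s_j)$. □

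**Theorem 5.2.** *Every convex EPEC with $N=2$ and $n_1=1$ has a reachable Nash equilibrium.*

*Proof.* First let $\Theta_2(s,\cdot)$ be strictly convex. The sets

$$O_-=\{s\in X^1:\max I(s)<0\},\qquad O_+=\{s\in X^1:\min I(s)>0\}$$

are disjoint and relatively open. Put

$$\beta=\inf(O_+\cup\{\overline s\}),\qquad \alpha=\sup\big((O_-\cap[\underline s,\beta])\cup\{\underline s\}\big).$$

Let $s\in[\alpha,\beta]$. By openness, $s\in O_+$ forces $s=\underline s$, and $s\in O_-$ forces $s=\overline s$. Otherwise $0\in I(s)$. In each case $(s,b(s))$ is a Nash equilibrium.

Choose $s_0\le\alpha$ in $O_-\cup\{\underline s\}$ and $s_1\ge\beta$ in $O_+\cup\{\overline s\}$, and apply Lemma 5.1. There are three cases.

- If $G_1\ge0$ at $(s_0,b(s_0),D_0)$, then $s_0\notin O_-$. So $s_0=\underline s$, and (4) holds at this point.
- If $G_1\le0$ at $(s_1,b(s_1),D_1)$, then likewise $s_1=\overline s$, and (4) holds there.
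- Otherwise $G_1$ changes sign on a connected subset of $\Gamma$. It vanishes at some point of that subset, and (4) holds there.

Thus $(s,b(s))$ is reachable for some $s\in[s_0,s_1]$. We can take $s_0$ and $s_1$ arbitrarily close to $\alpha$ and $\beta$. Since the reachable set is compact, $(s,b(s))$ is reachable for some $s\in[\alpha,\beta]$.

In the general convex case, add $\eta\|\xi\|^2$ to $\theta_2$. We obtain a Nash equilibrium $x_\eta$ of the perturbed game and a matrix $D_\eta$ satisfying (4) for that game. At a cluster point of $(x_\eta,D_\eta)$ as $\eta\downarrow0$, both the equilibrium inequalities and (4) hold for the original game. □

### 5.2 Three Leaders with Scalar Strategies

Here the argument rests on a dimension count. Along a cell of codimension one, the secant slopes of different leaders can be combined. Cells of higher codimension in $R^3$ meet a suitable separating surface in finitely many points, and near each such point we use the slopes of one leader only.

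**Theorem 5.3.** *Every convex EPEC with $N=3$ and $n_1=n_2=n_3=1$ has a reachable Nash equilibrium.*

*Proof.* Suppose that the compact set of Nash equilibria and the compact set of reachable points are disjoint. By the Stone–Weierstrass theorem, some polynomial $\varphi$ is positive on the first set and negative on the second.

Let $\Sigma$ be the union of the cells of dimension at most one. It lies in finitely many lines. After adding a small constant to $\varphi$, we may assume that $\varphi$ vanishes identically on none of these lines. Then $W=\{x\in X:\varphi(x)=0\}$ meets $\Sigma$ in a finite set.

**Step 1: weights.** There are continuous functions $\omega_\nu:X\to[0,\infty)$ such that:

- $\omega_\nu(x)>0$ only if $x^\nu$ is not a best response to $x^{-\nu}$;
- $\omega_1+\omega_2+\omega_3>0$ on $W$;
- near each point of $W\cap\Sigma$, two of the three functions vanish identically.

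To construct them, start with the regrets $\Theta_\nu(x)-\min_{X^\nu}\Theta_\nu(\cdot,x^{-\nu})$. Around the points of $W\cap\Sigma$, take disjoint closed balls in $X$, on each of which one regret is positive. Multiply the other two regrets by a cutoff that vanishes near the center of that ball and equals one outside it.

**Step 2: a fixed point.** For $\varepsilon>0$, write $\Delta_\nu f(x)=f(x+\varepsilon e_\nu)-f(x)$. Let $\ell$ be a Lipschitz constant of $u(\cdot)$. Define $\mathcal D_\varepsilon(x)$ as the set of $D\in\mathcal D$ such that, for all $i$,

$$d_i\sum_\nu\omega_\nu(x)|\Delta_\nu u_i(x)|=\sum_\nu\omega_\nu(x)|\Delta_\nu y_i(x)|, \tag{10}$$

$$d_i=1\ \text{ if }u_i(x)>\ell\varepsilon,\qquad d_i=0\ \text{ if }u_i(x)<-\ell\varepsilon. \tag{11}$$

This set is nonempty, because $|\Delta_\nu y_i|\le|\Delta_\nu u_i|$ and the values prescribed in (11) satisfy (10). It is convex, and its graph is closed.

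Let $H(r)$ be $\{1\}$ for $r>0$, $\{0\}$ for $r<0$, and $[0,1]$ for $r=0$. Apply Kakutani's theorem to

$$(x,D,\chi,f)\mapsto\big\{\Pi_X\big(x-\chi G(x,D)-(1-\chi)f\big)\big\}\times\mathcal D_\varepsilon(x)\times H(\varphi(x))\times\prod_\nu\partial_\nu\Theta_\nu(x)$$

on the product of $X\times\mathcal D\times[0,1]$ and a large closed ball. Along a sequence $\varepsilon\downarrow0$, the fixed points $(x,D,\chi,f)$ converge to some $(\bar x,\bar D,\bar\chi,\bar f)$. We have $\bar D\in\mathcal D(\bar x)$, $\bar\chi\in H(\varphi(\bar x))$, $\bar f_\nu\in\partial_\nu\Theta_\nu(\bar x)$, and

$$-\bar\chi\,G(\bar x,\bar D)-(1-\bar\chi)\bar f\in N_X(\bar x). \tag{12}$$

If $\varphi(\bar x)>0$, then $\bar x$ is reachable. If $\varphi(\bar x)<0$, then $\bar x$ is a Nash equilibrium. Both contradict the choice of $\varphi$, so $\bar x\in W$. Fix a leader $\nu$ with $\omega_\nu(\bar x)>0$.

**Step 3: the slopes are secant slopes.** We claim that, for small $\varepsilon$ in the sequence, there are points $x'\to\bar x$ with

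$$\Delta_\nu y(x')=D\,\Delta_\nu u(x'). \tag{13}$$

Suppose first that $\bar x\in\Sigma$. Then only $\omega_\nu$ contributes to (10). Since $\Delta_\nu y_i\,\Delta_\nu u_i\ge0$, we can take $x'=x$.

Now let $\bar x\notin\Sigma$, and put $Z=\{i:u_i(\bar x)=0\}$. For $i\notin Z$, condition (11) gives the $i$th equation of (13) at all $x'$ near $\bar x$. It remains to treat $i\in Z$.

The cell of $\bar x$ contains a two-dimensional disc centered at $\bar x$. Let $a\ne0$ be normal to this disc. For small $e\perp a$, the vector $\dot u=u(\bar x+e)-u(\bar x)$ vanishes on $Z$. For $\tilde x$ near $\bar x$, substitution in (2) then shows that $u(\tilde x+e)=u(\tilde x)+\dot u$. Hence, near $\bar x$, each $u_i$ with $i\in Z$ depends only on $r=a^T(\tilde x-\bar x)$. Being piecewise affine, it equals $\alpha_ir$ for $r\ge0$ and $\beta_ir$ for $r\le0$, for some numbers $\alpha_i,\beta_i$.

If $a_\nu=0$, both sides of (13) vanish on $Z$, and we take $x'=x$. Suppose $a_\nu\ne0$. For $t\in[0,1]$ and $i\in Z$, define

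$$P_i(t)=t\alpha_i+(1-t)\beta_i,\qquad Q_i(t)=t\max(\alpha_i,0)+(1-t)\min(\beta_i,0).$$

For each leader $j$, let $t_j$ be the fraction of the segment $[x,x+\varepsilon e_j]$ on which $r>0$. Then

$$\Delta_ju_i(x)=\varepsilon a_jP_i(t_j),\qquad \Delta_jy_i(x)=\varepsilon a_jQ_i(t_j).$$

Let the numbers $\kappa_j$ be proportional to $\omega_j(x)|a_j|$ and sum to one. Put $\bar t=\sum_j\kappa_jt_j$. Equation (10) reads

$$d_i\sum_j\kappa_j|P_i(t_j)|=\sum_j\kappa_j|Q_i(t_j)|.$$

This implies $d_iP_i(\bar t)=Q_i(\bar t)$, as the following two cases show.

- If $\alpha_i\beta_i\ge0$, then $P_i$ and $Q_i$ are both nonnegative or both nonpositive on $[0,1]$. We can drop the absolute values and use that both functions are affine.
- If $\alpha_i\beta_i<0$, then $Q_i=cP_i$ with $c\in\{0,1\}$. So either $d_i=c$, or $P_i(t_j)=0$ whenever $\kappa_j>0$. In the latter case $P_i(\bar t)=Q_i(\bar t)=0$.

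Choose $x'\in[\bar x-\varepsilon e_\nu,\bar x]$ so that $r>0$ on exactly the fraction $\bar t$ of $[x',x'+\varepsilon e_\nu]$. Then (13) holds, and the claim is proved.

**Step 4: conclusion.** By (13) and Lemma 3.4, $G_\nu(\bar x,\bar D)\in\partial_\nu\Theta_\nu(\bar x)$. This subdifferential is convex, so the $\nu$th component of (12) gives

$$0\in\partial_\nu\Theta_\nu(\bar x)+N_{X^\nu}(\bar x^\nu).$$

Thus $\bar x^\nu$ is a best response, contradicting $\omega_\nu(\bar x)>0$. □

We can now state the classification.

**Theorem 5.4.** *For positive integers $n_1,\dots,n_N$, the following are equivalent.*

*(a) Every convex EPEC of Section 2.1 with these strategy dimensions, and with any $m$, has a reachable Nash equilibrium.*

*(b) The list $(n_1,\dots,n_N)$ is not splittable. That is, $N=1$, or $N=2$ and $\min(n_1,n_2)=1$, or $N=3$ and $n_1=n_2=n_3=1$.*

*The equivalence remains true if (a) is restricted to strongly convex EPECs with a symmetric positive definite $M$ and a unique Nash equilibrium.*

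*Proof.* If the list is splittable, Theorem 4.3 gives a counterexample in the restricted class. If $N=1$, take any smoothing sequence. A cluster point of global minimizers of the smoothed problems is reachable, and it is optimal by uniform convergence. The other two cases are Theorems 5.2 and 5.3. □

## 6 An Example with the Fischer–Burmeister Function

The positive part of Theorem 5.4 becomes false if the smoothing is required to be (3).

**Example 6.1.** Let $x_1,x_2\in[-1,1]$ be the strategies of two leaders, and let

$$w_1=y_1-x_1+x_2,\qquad w_2=y_2+y_1,\qquad \theta_1=\tfrac12x_1^2+8y_2,\qquad\theta_2=\tfrac12x_2^2-8y_2 .$$

Since $y_1\ge0$, we have $y_2(x)\equiv0$. Thus $\Theta_\nu=\frac12x_\nu^2$, and zero is a strictly dominant strategy for each leader.

Let $p$ be the scalar function in (3). The smoothed value of $y_2$ is $\psi(x_1-x_2)$, where $\psi(r)=p(-p(r))$. The stationarity conditions are

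$$x_\nu=\Pi_{[-1,1]}\big(-8\psi'(x_1-x_2)\big),\qquad\nu=1,2 .$$

They force $x_1=x_2$. Moreover,

$$-8\psi'(0)=8\,p'(-\mu)\,p'(0)=2\big(1-1/\sqrt5\big)>1 .$$

Hence, for every $\mu>0$, the only stationary equilibrium of the smoothed game is $(1,1)$. At this point each leader maximizes the true reduced cost.

## 7 Conclusions

For EPECs with shared P-matrix complementarity constraints, strong convexity of the reduced costs and uniqueness of the equilibrium do not guarantee that any componentwise smoothing approximates the equilibrium. A convergence theory for stationary equilibria in general dimensions therefore needs a further hypothesis on the game, such as the consistency assumption of [8] or the rank condition of Proposition 3.5. Among convex EPECs, all equilibria can be unreachable exactly when two disjoint groups of leaders each control at least two variables. Five complementarity conditions suffice for this. We have not determined whether fewer suffice.
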